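\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\loo}{\mathrm{loo}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\info}{\mathrm{info}}
\newcommand{\AM}{\mathrm{AM}}
\newcommand{\HM}{\mathrm{HM}}

\title{Regret Minimization via a Single Linear Program:\\ Two Posterior Samples Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

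\begin{document}
\maketitle

\begin{abstract}
General-purpose algorithms for regret minimization, such as Estimation-To-Decisions, keep solving new saddle point problems as data arrive. Posterior sampling avoids this step but can be exponentially suboptimal. We show that the optimization can be done once, before any data are seen. For a finite model class $\cM$ we define a leave-one-out version of the decision-estimation coefficient (DEC), which is the value of one linear program of polynomial size. Its solution is a table that assigns a distribution over decisions to each \emph{pair} of models. In every round, the learner draws two models from a tilted posterior and plays their entry. Suppose that rewards are observed and that the minimax regret is at most $Am^\alpha$ for all horizons $m\le n$, where $A\ge1$ and $\alpha\in[1/2,1]$. Then the regret is $\tilde O(An^\alpha\log^{1-\alpha}|\cM|)$, the same factor from optimal as in the DEC theory. The program also certifies lower bounds, and so approximates $A$ in deterministic polynomial time. The result is sharp in two ways. With a fixed table and one sample, the best possible exponent degrades from $\alpha$ to $1/(2-\alpha)$, so $\sqrt n$ becomes $n^{2/3}$. Polynomially many samples improve on two by at most factors logarithmic in $n$ in the worst case.
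\end{abstract}

\section{Introduction}

A learner who minimizes regret has to decide how much reward to give up for information. In structured problems the most informative decision may be one that no model considers optimal. Finding such decisions appears to require reasoning about all remaining hypotheses at once, and repeating this reasoning whenever they change.

To be concrete, let $\Pi$ be a set of decisions and $\cM$ a class of models. Each model $f$ has a reward function $r_f$ and an observation distribution $M_f(\pi)$ for every $\pi\in\Pi$. The learner chooses $\pi_1,\dots,\pi_n$ and observes $y_t\sim M_{f^*}(\pi_t)$ for an unknown $f^*\in\cM$. The regret and the minimax regret are
\[
R_n=\EE\Big[\sum_{t=1}^n \max_{\pi\in\Pi} r_{f^*}(\pi)-r_{f^*}(\pi_t)\Big],\qquad R_n^*=\min_{\text{policies}}\ \max_{f^*\in\cM}R_n .
\]
The second expression is a saddle point problem over adaptive policies, whose description length is exponential in $n$. \citet{kirschner2023} advocate relaxations of this problem that are computable and retain its statistical content. Their algorithm, \textsc{Anytime-E2D}, solves a one-round relaxation, the decision-estimation coefficient (DEC) of \citet{foster2021}, at the current estimate in each round. Its guarantee involves the maximum of the DEC over all possible estimates. In general these range over the convex hull of $\cM$, and the maximization is not a concave problem.

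Thompson sampling is much simpler: it draws a model from the posterior and plays a decision that was assigned to this model in advance. \citet[Lemma 2]{kirschner2023} bound the DEC by the decoupling coefficient, which controls Thompson sampling. They also point out that Thompson sampling misses informative but suboptimal decisions, so the inequality cannot be reversed. This leaves open what causes the failure. Do a few posterior samples say too little about the posterior, or is the greedy decision the wrong thing to do with them? We show that the second explanation is the right one, provided there are two samples.

\paragraph{Contributions}
We introduce the \emph{leave-one-out coefficient} $\loo^k_\lambda$. It is the value of a linear program over tables $\kappa:\cM^k\to\sP(\Pi)$, and it involves no reference model and no prior. Posterior sampling with the optimal table has regret $O(n\,\loo^k_\lambda+\lambda\log|\cM|)$ (Theorem~\ref{thm:regret}). Our main result is that, when rewards are observed, the program with $k=2$ is bounded in terms of the minimax regret itself (Theorem~\ref{thm:main}). Hence a fixed table and two posterior samples per round are near-minimax whenever the minimax regret follows a power law of order at least $\sqrt n$ (Corollary~\ref{cor:main}). The same programs approximate the minimax regret (Corollary~\ref{cor:approx}). Finally, we determine the worst-case regret of the best fixed table for one sample and for two or more, up to factors logarithmic in $n$ (Table~\ref{tab:price}).

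\subsection{Related Work}

Information-directed sampling \citep{russo2014}, exploration by optimisation \citep{lattimore2020} and E2D \citep{foster2021,foster2023,kirschner2023} solve data-dependent optimization problems. \citet{foster2023} prove upper and lower bounds in terms of the constrained DEC, and \citet{chen2024} refine the lower bounds and the relation to the offset DEC. For a class with $R_m^*\le Am^\alpha$, these results guarantee regret $\tilde O(An^\alpha\log^{1-\alpha}|\cM|)$, which is the benchmark that we match. The program of \citet{graves1997} is also linear, but it is asymptotic and concerns one true model at a time.

Posterior sampling \citep{thompson1933} is usually analyzed through the information ratio \citep{russo2016} or the decoupling coefficient \citep{zhang2022}. It is near-optimal in several specific settings \citep[e.g.,][]{goo2026,sellke2026}. \citet[Section 3.2]{foster2022} ask whether it is universal and give a counterexample for the greedy rule. Closest to our algorithm is the work of \citet{agarwal2022}, who pass posterior samples to a hand-designed policy generator and use two samples in one of their applications. They and \citet{zhong2022} give sufficient structural conditions for such schemes, and \citet{chen2022} relate these conditions to the DEC. We show that a two-sample generator with near-optimal regret always exists and can be computed. Our posterior update follows \citet{zhang2022} and \citet{xu2023}, and its analysis is standard.

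The leave-one-out principle comes from \citet{haussler1994}. For $k=1$, our program is a noisy analogue of the classical adversary bound in query complexity \citep{aaronson2006,laplante2008,ambainis2017}, which also takes the minimum of two query distributions. One part of our table is an instance of inverse gap weighting \citep{abe1999}.

\section{Setting}

We take $\Pi$, $\cM$ and the observation space $\cO$ to be finite, and rewards to lie in $[0,1]$.\footnote{Finiteness of $\cO$ is only for notation. In general, replace sums by integrals against a dominating measure, and minimax policies by nearly minimax ones.} Write $r_g^*=\max_\pi r_g(\pi)$ and $L=\max\{1,\log|\cM|\}$. The gap and the information are
\[
\Delta(\pi,g)=r^*_g-r_g(\pi),\qquad I_f(\pi,g)=H_\pi^2(f,g)=\sum_{y\in\cO}\Big(\sqrt{M_f(y|\pi)}-\sqrt{M_g(y|\pi)}\Big)^2 .
\]
The reference model $f$ may be any map from $\Pi$ to the set $\sP(\cO)$ of distributions on $\cO$. As in \citet{kirschner2023}, $\Delta$ and $I_f$ are $\Pi\times\cM$ matrices, measures on $\Pi$ are row vectors, measures on $\cM$ are column vectors, and $e_g$ is the point mass at $g$. For nonnegative vectors, $|x|$ is the total mass and $x\wedge x'$ is the entrywise minimum.

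Our main theorem uses a Hellinger version of their reward data-processing assumption.

\begin{assumption}[Observed Rewards]\label{asm}
There is $\sigma\ge1$ such that $|r_g(\pi)-r_h(\pi)|\le\sigma H_\pi(g,h)$ for all $g,h\in\cM$ and $\pi\in\Pi$.
\end{assumption}

\begin{example}[Bandits and Reinforcement Learning]
If the observation includes a reward in $[0,1]$ with mean $r_f(\pi)$, the assumption holds with $\sigma=1$, because total variation is at most $H_\pi$. This covers structured bandits and episodic reinforcement learning, where decisions are policies and observations are trajectories.
\end{example}

\begin{example}[Linear Bandits with Side-Observations]
Let $\cM\subset\mathbb R^d$, $r_f(\pi)=\langle\phi_\pi,f\rangle$ and $M_f(\pi)=\mathcal N(M_\pi f,\mathrm{Id})$, with $\phi_\pi\phi_\pi^\top\preceq M_\pi^\top M_\pi$. Then $H_\pi^2(g,h)=2-2\exp(-\|M_\pi(g-h)\|^2/8)$, and the assumption holds with $\sigma=3$.
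\end{example}

\section{Regret Minimization via Linear Programming}

\subsection{The Leave-One-Out Coefficient}

The offset DEC and the average-constrained DEC of \citet{kirschner2023} are
\[
\dec^o_\lambda(f)=\max_{\nu\in\sP(\cM)}\min_{\mu\in\sP(\Pi)}\ \mu\Delta\nu-\lambda\,\mu I_f\nu,\qquad
\dec^{ac}_\epsilon(f)=\min_{\lambda\ge0}\ \dec^o_\lambda(f)+\lambda\epsilon^2 .
\]
Here $\mu$ may depend on $\nu$ and $f$ in any way. We allow it to depend only on $k$ samples from $\nu$. A \emph{table} is a map $\kappa:\cM^k\to\sP(\Pi)$, and it induces the distribution
\[
\mu_\nu^\kappa=\EE_{h_1,\dots,h_k\sim\nu}\big[\kappa(h_1,\dots,h_k)\big],
\]
where the samples are independent. Thompson sampling is the table with $k=1$ that plays an optimal decision of the sampled model.

We test a table on tuples $S=(h_0,\dots,h_k)\in\cM^{k+1}$, with repetitions allowed. Let $\mu_i$ be the entry of $\kappa$ at $S$ with $h_i$ left out, and define
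\[
\gap(\kappa,S)=\frac1{k+1}\sum_{i=0}^k\mu_i\Delta e_{h_i},\qquad
\info(\kappa,S)=\binom{k+1}{2}^{-1}\sum_{i<j}(\mu_i\wedge\mu_j)\,I_{h_i}e_{h_j}.
\]
Each entry is charged the gap of the model that it has not seen. A decision earns credit for separating $h_i$ from $h_j$ only to the extent that it is played in both held-out cases. The \emph{leave-one-out coefficient} is
\begin{equation}\label{eq:loo}
\loo^k_\lambda=\min_{\kappa}\ \max_{S\in\cM^{k+1}}\ \gap(\kappa,S)-\lambda\,\info(\kappa,S).
\end{equation}
It lies in $[0,1]$ and is nonincreasing in $\lambda$. Since $\info$ is concave and piecewise linear in $\kappa$, it is the value of a linear program (Section~\ref{sec:comp}). These finitely many tests control all priors and all reference models.

\begin{lemma}\label{lem:decouple}
Let $\kappa$ attain $\loo^k_\lambda$. For every $\nu\in\sP(\cM)$ and every reference model $f$,
\[
\mu^\kappa_\nu\Delta\nu-4\lambda\,\mu_\nu^\kappa I_f\nu\le\loo^k_\lambda .
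\]
In particular, $\dec^o_{4\lambda}(f)\le\loo_\lambda^k$ for every $f$.
\end{lemma}

\begin{proof}
Draw $h_0,\dots,h_k$ independently from $\nu$. Since $\mu_i$ is independent of $h_i$, we have $\EE[\gap(\kappa,S)]=\mu^\kappa_\nu\Delta\nu$. The triangle inequality for $H_\pi$ gives
\[
(\mu_i\wedge\mu_j)I_{h_i}e_{h_j}\le2\mu_iI_fe_{h_i}+2\mu_jI_fe_{h_j},
\]
and hence $\EE[\info(\kappa,S)]\le4\mu^\kappa_\nu I_f\nu$.
\end{proof}

The KL divergence dominates $H^2$, so the lemma also bounds the KL-based DEC.

\subsection{Leave-One-Out Sampling}

Algorithm~\ref{alg} uses an optimal table in place of the greedy rule. The tables do not depend on the data. To obtain frequentist guarantees, the posterior is tempered and tilted towards models under which the past decisions had large gaps.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Leave-One-Out Sampling}\label{alg}
\KwIn{class $\cM$, number of samples $k$, deterministic sequence $1\le\lambda_1\le\lambda_2\le\cdots$}
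Let $\kappa_t$ be a table attaining $\loo^k_{\lambda_t}$, and let $\nu_1$ be uniform on $\cM$\;
\For{$t=1,2,3,\dots$}{
Draw $h_1,\dots,h_k\sim\nu_t$ independently\;
Play $\pi_t\sim\kappa_t(h_1,\dots,h_k)$ and observe $y_t$\;
Update $\nu_{t+1}(g)\propto\nu_t(g)\big(1+\frac{\Delta(\pi_t,g)}{8\lambda_t}\big)\sqrt{M_g(y_t|\pi_t)}$\;
}
\end{algorithm}

\begin{theorem}\label{thm:regret}
For every $f^*\in\cM$ and $n\ge1$, Algorithm~\ref{alg} satisfies
\[
R_n\le2\lambda_n\Big(8\log|\cM|+\sum_{t=1}^n\frac{\loo^k_{\lambda_t}}{\lambda_t}\Big).
\]
With probability at least $1-\delta$, the sum $\sum_{t\le n}\Delta(\pi_t,f^*)$ obeys this bound for all $n$, with $\log(|\cM|/\delta)$ in place of $\log|\cM|$. If instead $\lambda_t=\lambda$ and $\nu_t$ is the exact Bayes posterior for an arbitrary prior, the Bayesian regret is at most $n\,\loo^k_\lambda+4\lambda\log|\cM|$.
\end{theorem}

The theorem does not need Assumption~\ref{asm}. For $k=2$, we balance its two terms with the \emph{critical multiplier}
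\[
\ell(x)=\min\big\{\lambda\in\{1,2,4,\dots\}:\ \loo^2_\lambda\le\lambda/x\big\},\qquad x>0 .
\]
It is nondecreasing and at most $\max\{1,2x\}$. Here $1/x$ plays the role of the squared confidence radius in \textsc{Anytime-E2D}. The theorem gives
\begin{equation}\label{eq:tuned}
R_n\le\begin{cases}18\,L\,\ell(n/L)&\text{for }\lambda_t=\ell(n/L)\quad\text{(one fixed table)},\\[2pt]
2(9+\log n)\,L\,\ell(n/L)&\text{for }\lambda_t=\ell(t/L)\quad\text{(anytime)}.\end{cases}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Put $\eta_t=1/(8\lambda_t)$ and $\bar\mu_t=\mu^{\kappa_t}_{\nu_t}$, and let
\[
Z_t=\frac1{|\cM|}\sum_{g\in\cM}\prod_{s=1}^t\big(1+\eta_s\Delta(\pi_s,g)\big)\sqrt{\frac{M_g(y_s|\pi_s)}{M_{f^*}(y_s|\pi_s)}} .
\]
The summands are proportional to $\nu_{t+1}(g)$. Given the past and $\pi_t$, the square root for round $t$ has mean $1-I_{f^*}(\pi_t,g)/2$. By Lemma~\ref{lem:decouple},
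\[
\EE\big[Z_t/Z_{t-1}\mid\text{past}\big]\le1+\eta_t\,\bar\mu_t\Delta\nu_t-\tfrac12\,\bar\mu_tI_{f^*}\nu_t\le\exp\big(\eta_t\,\loo^k_{\lambda_t}\big).
\]
So $Z_t\exp(-\sum_{s\le t}\eta_s\loo^k_{\lambda_s})$ is a nonnegative supermartingale that starts at one. Keeping only $g=f^*$ and using $\log(1+x)\ge x/2$ on $[0,1]$,
\[
\log Z_n\ge-\log|\cM|+\frac{\eta_n}2\sum_{t=1}^n\Delta(\pi_t,f^*).
\]
Jensen's inequality gives the first claim, and Ville's maximal inequality gives the second.

For the Bayesian claim, apply Lemma~\ref{lem:decouple} with $f$ the predictive model under $\nu_t$. As $H^2\le\mathrm{KL}$, the term $\bar\mu_tI_f\nu_t$ is at most the mutual information between $f^*$ and $(\pi_t,y_t)$ given the past. By the chain rule, these terms have expected sum at most $\log|\cM|$.
\end{proof}

\subsection{Certifying Near-Optimality}

The program \eqref{eq:loo} restricts the learner to a table and lets the adversary choose an arbitrary tuple. Either change could make its value much larger than the DEC. Our main result rules this out for $k=2$. For $N$ a power of two, let $\cD_N=\{1,2,4,\dots,N\}$ and
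\[
b_m=\max\{R_m^*,\sigma\sqrt m\},\qquad \Lambda_N=\Big(\sum_{m\in\cD_N}\frac Nm\,b_m^2\Big)^{1/2}.
\]
Thus $\Lambda_N$ is the minimax regret, regularized to grow at least like $\sqrt N$. If $R^*_m\le Am^\alpha$ for all $m\le n$, with $A\ge\sigma$ and $\alpha\in[1/2,1]$, then for $N\le n$,
\begin{equation}\label{eq:power}
\Lambda_N\le\sqrt{c}\,AN^\alpha,\qquad c=\min\big\{1+\log_2n,\ (1-2^{1-2\alpha})^{-1}\big\}.
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{asm}, for every power of two $N$,
\[
\loo^2_\lambda\le\frac{30\,\Lambda_N}N\qquad\text{for all }\lambda\ge2^{12}\Lambda_N .
\]
Consequently, $\ell(x)\le2^{13}\Lambda_N$ for all $x\le2N$.
\end{theorem}

\begin{corollary}\label{cor:main}
Let Assumption~\ref{asm} hold, and run Algorithm~\ref{alg} with $k=2$ and the single table for $\lambda=\ell(n/L)$. If $n\ge L$ and $N$ is the largest power of two not exceeding $n/L$, then $R_n\le CL\Lambda_N$ for an absolute constant $C$. In particular, if $R_m^*\le Am^\alpha$ for all $m\le n$, with $A\ge\sigma$ and $\alpha\in[1/2,1]$, then
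\[
R_n\le C\sqrt c\,A\,n^\alpha L^{1-\alpha}.
\]
The anytime version satisfies the same bounds with an additional factor $1+\log n$.
\end{corollary}

The corollary follows from \eqref{eq:tuned}, \eqref{eq:power} and Theorem~\ref{thm:main}, using $R_n\le n$ when $n<L$. The algorithm does not need to know $A$, $\alpha$ or $\sigma$. We have not optimized the constants.

\paragraph{A Converse for Decoupling}
Lemma~\ref{lem:decouple} and Theorem~\ref{thm:main} yield one table $\kappa$ such that
\[
\mu^\kappa_\nu\Delta\nu\le\frac{30\Lambda_N}N+2^{14}\Lambda_N\,\mu_\nu^\kappa I_f\nu\qquad\text{for all }\nu\text{ and }f .
\]
This is a decoupling inequality in offset form, with the Thompson sampling distribution replaced by a quadratic function of $\nu$. Two-sample decoupling is therefore necessary for low regret, as well as sufficient.

The regularization in $\Lambda_N$ is inherited from the DEC. Our coefficient dominates the offset DEC, which is already loose for some classes whose regret stops growing \citep[Proposition 4.4]{foster2023}. For the same reason, the guarantee of \textsc{Anytime-E2D} can be smaller than ours on a particular class.

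\paragraph{Overlap Measures}
To prove Theorem~\ref{thm:main}, we build a table from minimax policies. These appear only in the analysis, since the linear program finds a table that is at least as good.

Fix a policy with horizon $m$. A \emph{node} of depth $t\le m$ is a sequence $u=(\pi_1,y_1,\dots,y_{t-1},\pi_t)$, and $P_g(u)$ is its probability under $g$. For a tuple $S=(g_1,\dots,g_j)$, let $W_S(u)$ be the harmonic mean of $P_{g_1}(u),\dots,P_{g_j}(u)$, taken to be zero if one of them is zero. Define
\[
x_S(\pi)=\frac1m\sum_{u\text{ ending in }\pi}W_S(u),\qquad D_S(\pi)=\sum_{i<l}H^2_\pi(g_i,g_l).
\]
For a single model, $x_g$ is the average distribution of decisions under $g$. In general, $x_S$ records the decisions that the policy makes before it can tell the models in $S$ apart.

\begin{lemma}\label{lem:overlap}
For every policy with horizon $m$ and every tuple $S$ of length $j$:
\begin{enumerate}
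\item[(a)] $x_S\le\frac1j\sum_{i}x_{g_i}$, and $x_S\le\frac j{j'}\,x_{S'}$ for every subtuple $S'$ of length $j'\ge1$.
\item[(b)] $1-|x_S|\le m\,x_SD_S$.
\item[(c)] If $j=3$ and $S'$ is a pair in $S$, then $1-|x_{S'}|\le3(1-|x_S|)$.
\item[(d)] If $S=(g,h)$, then $x_h\Delta e_g\le2x_g\Delta e_g+4(1-|x_S|)$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:overlap}. Part (b) says that if a policy separates the models, then it does so with decisions that it makes under all of them.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $m\in\cD_N$, let $x_S^m$ be the overlap measures of a minimax policy with horizon $m$. Put $\rho_m=b_m/m$, so that $x^m_g\Delta e_g\le\rho_m$. Gaps are nonnegative and policies can be restarted, so $b_m\le b_{2m}\le2b_m$. Hence $\rho_m$ is nonincreasing on $\cD_N$. Let
\[
J=|\cD_N|,\qquad K=\sum_{m\in\cD_N}b_m\rho_m=\frac{\Lambda_N^2}N,\qquad\gamma=3\Lambda_N,\qquad X_g=\sum_{m\in\cD_N}x_g^m .
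\]
Then $|X_g|=J$ and $K\ge\sigma^2J$. By Cauchy--Schwarz, $\sum_mb_m\le\sqrt{2NK}\le\gamma/2$.

\emph{Step 1: The table.} For a pair $p=(h,h')$, let $G_p(\pi)=\Delta(\pi,h)+\Delta(\pi,h')$. Let $m(p)$ be the largest $m\in\cD_N$ with $|x^m_p|\ge1/2$. It exists because $|x_p^1|=1$. Define
\[
\beta_p=\frac{x_p^{m(p)}}{|x_p^{m(p)}|},\qquad
\xi_p=\sum_{m\in\cD_N}\frac{b_m}\gamma\,x_p^m,\qquad
\zeta_p(\pi)=\frac{X_h(\pi)+X_{h'}(\pi)}{4J+\gamma G_p(\pi)/\sigma^2}.
\]
The first part imitates the longest-horizon policy that fails to separate the pair. The second collects information at every horizon. The third tests decisions that $h$ or $h'$ would recommend with another partner. We have $|\xi_p|\le1/2$ and $|\zeta_p|\le1/2$, so
\[
\kappa(p)=\big(1-|\xi_p|-|\zeta_p|\big)\beta_p+\xi_p+\zeta_p
\]
is a distribution, symmetric in $h$ and $h'$. By Lemma~\ref{lem:overlap}(a), $\beta_p\le X_h+X_{h'}$, and each of $\xi_p$ and $\zeta_p$ is at most $(X_h+X_{h'})/4$. Therefore
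\begin{equation}\label{eq:envelope}
\kappa(p)\le3\max\{X_h,X_{h'}\}\quad\text{entrywise}.
\end{equation}
The same lemma gives $x_p^mG_p\le4\rho_m$. Hence $\beta_pG_p\le8\rho_{m(p)}$ and $\xi_pG_p\le4K/\gamma$. Also $\zeta_pG_p\le2J\sigma^2/\gamma\le2K/\gamma$, so
\begin{equation}\label{eq:insample}
\kappa(p)\,G_p\le8\rho_{m(p)}+6K/\gamma .
\end{equation}

\emph{Step 2: Information pays for short horizons.} Fix $S=(h_0,h_1,h_2)$. Let $p_i$ be the pair without $h_i$, let $\mu_i=\kappa(p_i)$, and put $T=3\,\info(\kappa,S)$. By Lemma~\ref{lem:overlap}(a), each $\mu_i$ dominates $\frac{2b_m}{3\gamma}x_S^m$. Therefore
\begin{equation}\label{eq:info}
b_m\,x_S^mD_S\le\tfrac32\gamma T\qquad\text{for all }m\in\cD_N .
\end{equation}
From now on, let $m$ be the largest element of $\cD_N$ with $|x_S^m|\ge5/6$. Lemma~\ref{lem:overlap}(c) shows that $m(p_i)\ge m$ for each $i$. If $m<N$, then Lemma~\ref{lem:overlap}(b) gives $1/6<2m\,x_S^{2m}D_S$, and \eqref{eq:info} yields $\rho_m\le12\,b_{2m}\,x_S^{2m}D_S\le18\gamma T$. Whether or not $m<N$,
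\begin{equation}\label{eq:level}
\rho_{m(p_i)}\le\rho_m\le Q,\qquad\text{where }Q=\rho_N+18\gamma T .
\end{equation}

\emph{Step 3: The optimal values are close.} Let $\omega=\max_{i,j}(r^*_{h_i}-r^*_{h_j})$, and let $(i,j)$ attain the maximum. For every $\pi$, we have $r^*_{h_j}\ge r_{h_j}(\pi)$. Assumption~\ref{asm}, the AM-GM inequality and $\sigma^2/b_m\le\rho_m$ give
\[
\omega\le\Delta(\pi,h_i)+\sigma\sqrt{D_S(\pi)}\le\Delta(\pi,h_i)+b_mD_S(\pi)+\rho_m/4 .
\]
Integrate against $x_S^m$, which is at most $3x_{h_i}^m$ and has mass in $[5/6,1]$. By \eqref{eq:info} and \eqref{eq:level},
\[
\tfrac56\,\omega\le3\rho_m+\tfrac32\gamma T+\rho_m/4\le\tfrac{10}3Q .
\]
Thus $\omega\le4Q$.

\emph{Step 4: The held-out gap.} Put $\tau=4J\sigma^2/\gamma\le4K/\gamma$. We claim that for every $i$ and $\pi$,
\begin{equation}\label{eq:heldout}
\mu_i(\pi)\Delta(\pi,h_i)\le\mu_i(\pi)\big(2G_{p_i}(\pi)+2\omega+\tau\big)+24\gamma\sum_{j\ne i}(\mu_i\wedge\mu_j)(\pi)\,H_\pi^2(h_i,h_j).
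\end{equation}
Write $\Delta_i=\Delta(\pi,h_i)$. We may assume that $\Delta_i>2G_{p_i}(\pi)+2\omega+\tau$. Name the other two indices $j$ and $l$ so that $X_{h_l}(\pi)\ge X_{h_j}(\pi)$. By \eqref{eq:envelope}, $\mu_i(\pi)\le3X_{h_l}(\pi)$. The pair $p_j$ consists of $h_i$ and $h_l$, and $\tau+\Delta_l\le\Delta_i$, so
\[
\mu_j(\pi)\ge\zeta_{p_j}(\pi)\ge\frac{\sigma^2X_{h_l}(\pi)}{\gamma(\tau+\Delta_l+\Delta_i)}\ge\frac{\sigma^2}{6\gamma\Delta_i}\,\mu_i(\pi).
\]
The factor multiplying $\mu_i(\pi)$ is less than one because $\Delta_i>\tau$. Hence the right-hand side also bounds $(\mu_i\wedge\mu_j)(\pi)$ from below. By Assumption~\ref{asm},
\[
\sigma H_\pi(h_i,h_j)\ge r_{h_j}(\pi)-r_{h_i}(\pi)\ge\Delta_i-\Delta_j-\omega\ge\Delta_i/2 .
\]
Together these give $(\mu_i\wedge\mu_j)(\pi)H^2_\pi(h_i,h_j)\ge\mu_i(\pi)\Delta_i/(24\gamma)$, which proves \eqref{eq:heldout}.

\emph{Step 5: Summation.} Sum \eqref{eq:heldout} over $\pi$ and average over $i$. By \eqref{eq:insample}, \eqref{eq:level} and Step 3,
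\begin{align*}
\gap(\kappa,S)&\le2\big(8Q+6K/\gamma\big)+8Q+4K/\gamma+16\gamma T\\
&=24\rho_N+16K/\gamma+448\gamma T\\
&\le\frac{30\Lambda_N}N+4032\,\Lambda_N\,\info(\kappa,S).
\end{align*}
The last line uses $\rho_N\le\Lambda_N/N$ and $K/\gamma=\Lambda_N/(3N)$. As $S$ was arbitrary, the first claim follows. For the second, take the power of two $\lambda\in[2^{12}\Lambda_N,2^{13}\Lambda_N)$ and note that $30\Lambda_N/N\le\lambda/x$.
\end{proof}

\subsection{How Many Samples Are Needed?}

With one sample, the analogue of Theorem~\ref{thm:main} needs a multiplier of the order of the horizon, where two samples need one of the order of the regret. It holds without Assumption~\ref{asm}, and so covers partial monitoring.

\begin{proposition}\label{prop:one}
For every $m\ge1$, $\loo^1_{8m}\le2R_m^*/m$. Hence Algorithm~\ref{alg} with $k=1$ and $\lambda_t=8m$ has $R_n\le4nR_m^*/m+128\,mL$.
\end{proposition}

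\begin{proof}
Take $\kappa(h)=x_h$ for a minimax policy with horizon $m$. For $S=(g,h)$, parts (d), (b) and (a) of Lemma~\ref{lem:overlap} give
\[
\gap(\kappa,S)\le2R^*_m/m+4m\,x_SD_S\le2R_m^*/m+8m\,\info(\kappa,S).
\]
The regret bound follows from Theorem~\ref{thm:regret}.
\end{proof}

Read as a lower bound on $R_m^*$, the proposition implies the corresponding bound for the offset DEC, by Lemma~\ref{lem:decouple}. It can be much stronger: in Appendix~\ref{app:tree} it certifies regret $\Omega(\log|\cM|)$ for a class on which the DEC certifies only $O(1)$.

If $R_m^*\le m^\alpha$ for all $m$ and $n\ge L$, the choice $m=\lceil(n/L)^{1/(2-\alpha)}\rceil$ gives regret $O(L(n/L)^{1/(2-\alpha)})$. We now show that this bound and Corollary~\ref{cor:main} are both sharp, however the table is chosen. A \emph{$k$-sample policy} draws $k$ independent posterior samples in round $t$ and plays their entry in a table $\kappa_t$. The tables are chosen in advance, with knowledge of the class, the prior and $n$. The table is \emph{fixed} if it does not depend on $t$.

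\begin{theorem}\label{thm:lower}
Let $\alpha\in[1/2,1)$, and let $k\ge1$ and $1\le d\le n$ be integers. For each statement below there is a class with $\sigma=1$, $R^*_m\le m^\alpha$ for all $m$, and $\log|\cM|=O(d\log(2kn))$, on which the statement holds under the uniform prior.
\begin{enumerate}
\item[(a)] Every $k$-sample policy has Bayesian regret at least $\frac14\,d\,(n/d)^\alpha$.
\item[(b)] Every one-sample policy with a fixed table has Bayesian regret at least $\frac18\,d\,(n/d)^{1/(2-\alpha)}$.
\end{enumerate}
On these classes, the Bayes posterior coincides with the tilted posterior of Algorithm~\ref{alg}.
\end{theorem}

The proof, in Appendix~\ref{app:lower}, uses a revealing action that is cheap but slow. With one sample, the learner cannot tell whether the posterior has concentrated. It must either keep paying for the revealing action or start guessing too early. Two samples can be compared with each other.

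\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
Policy & Regret & Case $\alpha=1/2$\\
\midrule
Thompson sampling & $n$ & $n$\\
Best fixed table, one sample & $L(n/L)^{1/(2-\alpha)}$ & $L^{1/3}n^{2/3}$\\
Best fixed table, $2\le k\le\mathrm{poly}(n)$ samples & $L(n/L)^\alpha$ & $\sqrt{Ln}$\\
\bottomrule
\end{tabular}
\caption{Worst-case regret over classes with $\sigma=1$, $R_m^*\le m^\alpha$ for all $m$, and $\log|\cM|\le L$, for $\log n\lesssim L\le n$. Each entry is both an upper and a lower bound, up to factors logarithmic in $n$.}
\label{tab:price}
\end{table}

\subsection{Computational Aspects}\label{sec:comp}

To write \eqref{eq:loo} as a linear program, introduce variables $z_{S,i,j}(\pi)$ that are bounded above by both $\mu_i(\pi)$ and $\mu_j(\pi)$, and use them in place of $\mu_i\wedge\mu_j$. Then minimize $v$ subject to $\gap-\lambda\,\info\le v$ for every $S$. For $k=2$ there are $O(|\cM|^3|\Pi|)$ variables and constraints. The inputs are the gaps and the pairwise squared Hellinger distances. An additive error $\epsilon$ in the inputs changes the objective by at most $(1+\lambda)\epsilon$.

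All values $\ell(x)$ with $x\le n$ are determined by the $O(\log n)$ programs with $\lambda\in\{1,2,4,\dots\}$ and $\lambda\le2n$. After this preprocessing, a round of Algorithm~\ref{alg} takes $O(|\cM|)$ arithmetic operations and one draw from a stored distribution. The same programs tell us, deterministically and before any interaction, how hard the class is.

\begin{corollary}\label{cor:approx}
Let Assumption~\ref{asm} hold, let $\alpha\in[1/2,1]$, and define
\[
A_n=\max\Big\{\sigma,\ \max_{1\le m\le n}\frac{R_m^*}{m^\alpha}\Big\},\qquad\hat A_n=\max\Big\{\sigma,\ \max_{1\le m\le n}\frac{\ell(m)}{m^\alpha}\Big\}.
\]
Then $2^{-13}c^{-1/2}\hat A_n\le A_n\le36\,L^{1-\alpha}\hat A_n$, with $c$ as in \eqref{eq:power}.
\end{corollary}

\begin{proof}
For the first inequality, apply Theorem~\ref{thm:main} and \eqref{eq:power} with $N$ the largest power of two not exceeding $m$. For the second, if $m\ge L$ then \eqref{eq:tuned} gives $R_m^*\le18L\,\ell(\lceil m/L\rceil)\le36L^{1-\alpha}\hat A_nm^\alpha$. If $m<L$, then $R^*_m\le m\le L^{1-\alpha}m^\alpha$.
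\end{proof}

\section{Conclusion}

For finite classes with observed rewards, the saddle point problem over adaptive policies has a near-tight relaxation that looks at three models at a time. The relaxation is a linear program, it is solved offline, and its solution makes posterior sampling with two samples near-minimax. The guarantee concerns the regularized regret $\Lambda_N$, so it does not capture rates below $\sqrt n$.

Three questions remain open. We do not know whether the two-sample program is comparable to the DEC when rewards are hidden. We do not know the best exponent for one sample when the table may change with time. Finally, the program is polynomial in $|\cM|$ and not in $\log|\cM|$, and it would be useful to know which parametric classes admit succinct tables.

\appendix

\section{Proof of Lemma~\ref{lem:overlap}}\label{app:overlap}

We use an inequality of \citet{shisha1967}. If $\AM$ and $\HM$ are the arithmetic and harmonic means, with the same positive weights, of nonnegative numbers with minimum $a$ and maximum $b$, then
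\begin{equation}\label{eq:sm}
\AM-\HM\le(\sqrt b-\sqrt a)^2 .
\end{equation}
This is clear for $a=0$. Otherwise, $z+ab/z\le a+b$ for $z\in[a,b]$. Averaging gives $\AM-\HM\le a+b-(ab/\HM+\HM)\le a+b-2\sqrt{ab}$.

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
(a) The first bound is $\HM\le\AM$. For the second, drop terms from the denominator of $W_S(u)=j/\sum_iP_{g_i}(u)^{-1}$.

(b) Let $w_t$ be the sum of $W_S$ over nodes of depth $t$. Then $w_1=1$ and $|x_S|=\frac1m\sum_{t\le m}w_t$. Fix a node $u$ of depth $t<m$ that ends in $\pi$ and has $W_S(u)>0$. The probability of the next decision given $(u,y)$ is the same under all models. Therefore
\[
\sum_{\pi'}W_S(u,y,\pi')=W_S(u)\,\HM\big(M_{g_1}(y|\pi),\dots,M_{g_j}(y|\pi)\big),
\]
where the harmonic mean has weights proportional to $1/P_{g_i}(u)$. These weights do not depend on $y$, so the corresponding arithmetic means sum to one over $y$. By \eqref{eq:sm}, the harmonic means sum to at least $1-D_S(\pi)$. Hence
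\[
w_{t+1}\ge w_t-\sum_{u\text{ of depth }t}W_S(u)\,D_S(\pi(u)),
\]
where $\pi(u)$ is the last decision of $u$. Summing over depths shows that $w_t\ge1-m\,x_SD_S$ for every $t\le m$.

(c) For any tuple, $1-|x_S|=\frac1m\sum_u(\AM-\HM)(P_{g_1}(u),\dots,P_{g_j}(u))$, with equal weights. It suffices to compare the summands. For $a,b,z\ge0$,
\[
(\AM-\HM)(a,b)\le(\sqrt a-\sqrt b)^2\le a+b+z-3(abz)^{1/3}\le3\,(\AM-\HM)(a,b,z).
\]
The first step is \eqref{eq:sm}, the second is $2\sqrt{ab}+z\ge3(abz)^{1/3}$, and the third holds because the geometric mean dominates the harmonic mean.

(d) For $a,b\ge0$ not both zero, $(\sqrt a-\sqrt b)^2\le(a-b)^2/(a+b)=2(\AM-\HM)(a,b)$. Therefore
\[
b\le2a+2(\sqrt a-\sqrt b)^2\le2a+4(\AM-\HM)(a,b).
\]
Take $a=P_g(u)$ and $b=P_h(u)$, multiply by $\Delta(\pi(u),g)/m\le1/m$, and sum over $u$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

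\paragraph{The class.}
Let $w\ge1$ be an integer to be chosen. Put $s=w^{\alpha-1}$, $B=24k^2n^2(d+1)^2$ and $\cM=\{1,\dots,B^{d+1}\}$. A \emph{guess} is a subset of $\cM$ of size $|\cM|/B$. The decisions are all guesses and one revealing action. Under model $g$:
\begin{itemize}
\item A guess $U$ has reward and observation $\mathbf 1\{g\in U\}$.
\item The revealing action has reward $1-s$. With probability $1/w$ it shows a \emph{hint}, which is a uniformly random guess containing $g$. Otherwise it shows a blank symbol.
\end{itemize}
Assumption~\ref{asm} holds with $\sigma=1$, and $\log|\cM|=O(d\log(2kn))$. The policy that waits for a hint and then plays it forever shows that $R_m^*\le s\min\{m,w\}\le m^\alpha$.

All models consistent with a history assign it the same likelihood and the same gaps. Under the uniform prior, both the Bayes posterior and the tilted posterior are therefore uniform on the consistent models.

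\begin{lemma}\label{lem:miss}
Let $f^*$ be uniform and let $1\le n_0\le\min\{n,wd/8\}$ be an integer. For every $k$-sample policy, with probability at least $3/4$, no guess played in the first $n_0$ rounds contains $f^*$.
\end{lemma}

\begin{proof}
We generate the randomness in advance. Given $f^*$, draw independent hints $U_1,\dots,U_d$, and put $V_i=U_1\cap\dots\cap U_i$ and $V_0=\cM$. Draw independent coins $c_1,\dots,c_{n_0}\in\{0,1\}$ with mean $1/w$. Coin $c_t$ decides whether the revealing action would show the next hint in round $t$. By Markov's inequality, $\sum_tc_t\le d$ with probability at least $7/8$.

For each \emph{cell} $(t,i)$ with $1\le t\le n_0$ and $0\le i\le d$, draw a tuple $z_{t,i}$ of $k$ uniform elements of $V_i$. All these draws are independent given $f^*$ and the hints. Then draw $\pi_{t,i}\sim\kappa_t(z_{t,i})$, using fresh randomness for each cell.

Let $E$ be the event that some $\pi_{t,i}$ is a guess containing $f^*$ or an entry of the tuple of another cell. To bound its probability, note that $(f^*,U_1,\dots,U_d)$ has density $B^d\,\mathbf 1\{f^*\in V_d\}$ with respect to independent uniform draws. Averaging over $f^*$ first gives
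\[
\EE\big[1/|V_d|\big]\le B^d/|\cM|=1/B .
\]
Fix a cell with tuple $z$ and decision $\pi$, and let $g$ be either $f^*$ or one entry of another cell. Given $g$, $f^*$ and the hints, each entry of $z$ is uniform on a superset of $V_d$. So $\PP(g\in z)\le k/B$.

The law of $(g,z)$ is invariant under permutations of $\cM$, and $\pi$ is independent of $g$ given $z$. Given $z$, $\pi$ and the event $g\notin z$, the model $g$ is therefore uniform on at least $|\cM|-k\ge|\cM|/2$ models. It lies in a given guess with probability at most $2/B$. There are at most $kn^2(d+1)^2$ choices of the cell and of $g$, so
\[
\PP(E)\le kn^2(d+1)^2\,\frac{k+2}B\le\frac18 .
\]

Now run the policy as follows. Suppose that $i\le d$ hints have been shown before round $t$. The posterior is uniform on a subset of $V_i$. Draw each of the $k$ samples by rejection from the uniform distribution on $V_i$, using the entries of $z_{t,i}$ as first proposals. If all are accepted, play $\pi_{t,i}$. Use fresh randomness for anything else that is needed. This produces the correct law, because the cells for round $t$ are not used earlier, and the cells used before the $(i+1)$st hint are independent of that hint given $f^*$.

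Suppose that $E$ fails and $\sum_tc_t\le d$. By induction on $t$, all earlier guesses come from other cells and have missed $f^*$. The posterior is then uniform on $V_i$ with these guesses removed. No entry of $z_{t,i}$ lies in them, so the policy plays $\pi_{t,i}$. If this is a guess, it misses $f^*$ too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Take $w=\lceil8n/d\rceil\le9n/d$ and $n_0=n$. On the event of Lemma~\ref{lem:miss}, every round has gap at least $s$. The Bayesian regret is at least
\[
\tfrac34\,n\,(9n/d)^{\alpha-1}\ge\tfrac14\,d\,(n/d)^\alpha .
\]
Thompson sampling plays only guesses, so on this class its regret is at least $3n/4$, as stated in Table~\ref{tab:price}.

(b) Take $k=1$, and let $x=(n/d)^{1/(2-\alpha)}\in[1,n/d]$, $w=8\lfloor x\rfloor$ and $n_0=d\lfloor x\rfloor$. Then $n_0\ge dx/2$ and $ns\ge n(8x)^{\alpha-1}\ge dx/3$.

The marginal law of a single posterior sample is the prior. Since the table is fixed, the revealing action is played with the same unconditional probability $q$ in every round. If $q\ge1/2$, the regret is at least $ns/2\ge dx/6$. If $q<1/2$, then by Lemma~\ref{lem:miss} each of the first $n_0$ rounds is a wrong guess with probability at least $1-q-1/4\ge1/4$. The regret is then at least $n_0/4\ge dx/8$.
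\end{proof}

\section{A Lower Bound That the DEC Does Not Certify}\label{app:tree}

Let $\cM=\{0,1\}^d$ with $d\ge66$, and let $\Pi$ consist of all binary strings of length at most $d$. Under $g$, decision $\pi$ reveals whether $\pi$ is a prefix of $g$ and has reward $\mathbf 1\{\pi=g\}$.

\begin{proposition}
For this class, $n\,\dec^{ac}_{1/\sqrt n}(f)\le6$ for all $n$ and $f$, whereas $\loo^1_\lambda\ge1-(1+4\lambda)/d$. In particular, Proposition~\ref{prop:one} gives $R_m^*\ge m/4$ for $m=\lfloor d/66\rfloor$.
\end{proposition}

\begin{proof}
Fix $\nu$, and let $q_\pi$ be the mass of the models with prefix $\pi$. The triangle inequality gives
\[
\EE_{g\sim\nu}[I_f(\pi,g)]\ge\tfrac14\,\EE_{g,h\sim\nu}[H^2_\pi(g,h)]=q_\pi(1-q_\pi).
\]
If a string of length $d$ has $q_\pi\ge1/2$, then its average gap $1-q_\pi$ is at most twice its information. Otherwise, start from the empty string and append the heavier bit until the mass first drops below $1/2$. The resulting string has $q_\pi\in[1/4,1/2)$ and information at least $3/16$. In both cases the gap is at most six times the information. Hence $\dec^o_6(f)\le0$ and $\dec_\epsilon^{ac}(f)\le6\epsilon^2$.

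For the second claim, draw $g\in\cM$ and $i\in\{1,\dots,d\}$ uniformly. Let $h$ agree with $g$ before position $i$, differ at position $i$, and be uniform afterwards. The pair $S=(g,h)$ is exchangeable. Given $g$, a string that is not a prefix of $g$ is a prefix of $h$ with probability at most $1/d$, because it determines $i$. As $h\ne g$, every table has $\EE[\gap(\kappa,S)]\ge1-1/d$. Moreover, $H^2_\pi(g,h)$ equals $2$ if $\pi$ is a prefix of exactly one of the two models, and is zero otherwise. By exchangeability,
\[
\EE[\info(\kappa,S)]\le4\,\EE\Big[\sum_\pi\kappa(g)(\pi)\,\mathbf 1\{\pi\text{ is a prefix of }h\text{ but not of }g\}\Big]\le\frac4d .
\]
The maximum over $S$ in \eqref{eq:loo} is at least the expectation, which proves the bound on $\loo^1_\lambda$. Finally, $\loo^1_{8m}\ge1-33m/d\ge1/2$ for $m=\lfloor d/66\rfloor$.
\end{proof}

\end{document}
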